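# Sharp Limits of Average-Case Shadow Estimation with State 2-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, and Zhu showed that a state 2-design measurement in dimension $d$ has mean squared shadow norm at most $(2\sqrt2+1)\|O\|_2^2$ when a traceless observable $O$ is averaged over a unitary 4-design. We study how far this guarantee can be improved. For Haar averages, every 2-design matches an exact 3-design up to $\mathcal O(\sqrt{\ln d/d})\|O\|_2^2$, and no single-copy protocol with unbiased snapshots beats the 3-design value. For fidelity estimation the sharp asymptotic constant is therefore 3. It is exceeded by a fixed amount with probability $e^{-\Omega(\sqrt d)}$, which is the optimal order of the exponent. The same constant holds on the local-unitary orbit of every pure state of many qudits, provided the local dimension is at least an absolute constant ($2^{128}$ in our proof). This fails for local dimension at most 7. Finally, in large prime dimensions we construct a 2-design measurement whose mean for fidelity estimation is of order $d^{1/3}$ over a unitary 3-design, and bounded away from 3 over a unitary 4-design. Unitary 8-designs always recover the 3-design value asymptotically.

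*Introduction*—Classical shadows predict many properties of a quantum state from one set of randomized measurements [2]. The sample cost is governed by the shadow norm, which depends on the third moment of the measurement ensemble. A state 3-design gives a dimension-independent bound for every normalized observable. Complete sets of mutually unbiased bases (MUBs) and symmetric informationally complete (SIC) measurements are much smaller, but they are only 2-designs and lose a factor of order $d$ on some observables.

Yang, Chen, and Zhu [1] proved that this loss is atypical. For any 2-design measurement, the mean squared shadow norm over a unitary 4-design orbit is at most $(2\sqrt2+1)\|O\|_2^2\approx3.83\|O\|_2^2$. For Haar-random fidelity targets they also obtained a tail bound of order $d^{-2}$, at thresholds above $\sqrt{48}-1$. Their numerics suggest something stronger, since SICs and MUBs almost coincide with the 3-design benchmark; see also Ref. [4]. Earlier averaged identities keep the input state fixed [3], and the bound of Ref. [5] uses the Hilbert–Schmidt distance from a 3-design. For Fisher information, convergence to the Haar value was recently obtained for complete MUBs at typical states [6]. This leaves a question: *do 2-designs pay any price on typical observables, and how much randomness does "typical" require?*

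Here we show that, on Haar orbits, the price vanishes as $d$ grows. This holds for every 2-design, even if the input state is chosen to fit the observable. We then examine weaker randomness. For fidelity estimation, one layer of independent gates of sufficiently large constant size is enough, whatever the entanglement of the target. An exact global 4-design is not enough, and over an exact 3-design even boundedness can fail.

*Preliminaries*—We follow the notation of Ref. [1]. A pure state is identified with its projector $\phi=|\phi\rangle\langle\phi|$, and $\phi_0=\phi-\mathbb 1/d$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the length of a vector. The symbols $C,c$ denote positive absolute constants whose values may change.

An ensemble $\mathcal E$ is a state $t$-design if $\mathbb E_{\phi\sim\mathcal E}\,\phi^{\otimes t}$ equals its Haar value. Unitary designs are defined analogously, and all designs may be weighted. For a 2-design, the outcome $\phi$ produces the snapshot $(d+1)\phi-\mathbb 1$. For a traceless Hermitian $O$, the second moment of the resulting estimator in the state $\rho$ is $\operatorname{tr}[\rho A_{\mathcal E}(O)]$, where

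$$A_{\mathcal E}(O)=d(d+1)^2\,\mathbb E_{\phi\sim\mathcal E}\big\{[\operatorname{tr}(\phi O)]^2\phi\big\}.$$

The squared shadow norm is $\|O\|_{\mathcal E}^2=\|A_{\mathcal E}(O)\|$. All 3-designs give the same operator and norm [2]:

$$A_{\rm H}(O)=\frac{d+1}{d+2}\big(\|O\|_2^2\,\mathbb 1+2O^2\big),\qquad V(O)=\|A_{\rm H}(O)\|. \tag{1}$$

In particular, $V(\psi_0)=3-8/d+\mathcal O(d^{-2})$ and $V(\psi_0)\le3$ for a pure target $\psi$. Our central object is the deviation

$$R(O)=A_{\mathcal E}(O)-A_{\rm H}(O),\qquad \big|\,\|O\|_{\mathcal E}^2-V(O)\big|\le\|R(O)\|. \tag{2}$$

We also use the normalized frame potential $\bar\Phi_3=\binom{d+2}{3}\mathbb E_{\phi,\phi'\sim\mathcal E}[\operatorname{tr}(\phi\phi')]^3$. It is at most $d/6+\mathcal O(1)$ for every 2-design, with equality for SICs and complete MUBs [1].

*Exact optimality on Haar orbits*—For SICs and MUBs, $\|R\|_2$ is typically of order $\|O\|_2^2$. This is why the argument of Ref. [1], which passes through the 2-norm, loses a constant. The operator norm is much smaller.

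**Theorem 1.** *Suppose $\mathcal E$ is a state 2-design, $O$ is traceless and Hermitian with $\|O\|_2\le1$, and $U$ is Haar random. Then, for all $\varepsilon>0$,*

$$\mathbb E\,\|R(UOU^\dagger)\|\le C\sqrt{\frac{\ln d}{d}}, \tag{3}$$

$$\Pr\big\{\|R(UOU^\dagger)\|\ge\varepsilon\big\}\le 8d\,\exp\!\big[-c\min\{\varepsilon^2d,\sqrt{\varepsilon d}\,\}\big]. \tag{4}$$

Thus, for a typical observable, the estimator has nearly the 3-design variance on all input states at once. Theorem 1 and the other results are proved in the End Matter and the Supplemental Material (SM). The following lower bounds show that little room remains.

**Proposition 1.** *(i) Consider any finite single-copy POVM with unbiased snapshots $\hat\rho_i$, and any traceless Hermitian $O$. The worst-case second moment of $\operatorname{tr}(UOU^\dagger\hat\rho_i)$, averaged over Haar-random $U$, is at least $V(O)$.*

*(ii) Suppose $\mathcal E$ is a SIC or a complete set of MUBs, $d\ge4$ is even, $\operatorname{tr}O=0$, and $O^2=\mathbb 1/d$. Then $\mathbb E\|UOU^\dagger\|_{\mathcal E}^2\ge V(O)+c/\sqrt d$.*

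*(iii) Suppose $\mathcal E$ is a SIC or a complete set of MUBs, $\psi$ is Haar random, and $1\le s\le d/16$. Then $\Pr\{\|\psi_0\|_{\mathcal E}^2\ge s\}\ge e^{-4\sqrt{sd}}$.*

Part (i) is a symmetrization argument in the spirit of Ref. [11]. With Theorem 1, it shows that every 2-design attains the best average second moment among snapshot protocols, up to a factor $1+o(1)$. Part (ii) shows that Eq. (3) is optimal up to $\sqrt{\ln d}$. By part (iii) and Eq. (4), SICs and MUBs satisfy $\Pr\{\|\psi_0\|_{\mathcal E}^2\ge3+\varepsilon\}=e^{-\Theta(\sqrt d)}$ for each fixed $\varepsilon>0$.

*Fidelity estimation*—For pure targets we can identify the first correction.

**Theorem 2.** *Suppose $\mathcal E$ is a state 2-design and $\psi$ is Haar random. Then, uniformly in $\mathcal E$,*

$$\mathbb E\,\|\psi_0\|_{\mathcal E}^2=3-\frac8d+\frac{36(\bar\Phi_3-1)}{d^2}+\mathcal O\!\Big[\Big(\frac{\ln d}{d}\Big)^{3/2}\Big]. \tag{5}$$

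SICs and MUBs therefore give $3-2/d+o(1/d)$, and no 2-design is worse to this order. For all large $d$, the constant $2\sqrt2+1$ in Proposition 3 of Ref. [1] can be replaced by 3, and by no smaller constant.

Haar-random targets are highly entangled, so Theorem 2 says nothing about product states or other states of low complexity. The next result covers every entanglement class separately.

**Theorem 3.** *Suppose $\mathcal E$ is a state 2-design on $(\mathbb C^q)^{\otimes n}$, with $q\ge64$ and $d=q^n$. Let $\psi$ be any pure state, and let $U=U_1\otimes\dots\otimes U_n$ have independent Haar-random factors. Then*

$$\mathbb E\,\|R(U\psi_0U^\dagger)\|\le3\big(17\,q^{-1/28}\big)^n. \tag{6}$$

*In particular, if $q\ge2^{128}$, then $\|U\psi_0U^\dagger\|_{\mathcal E}^2$ differs from $V(\psi_0)$ by at most $3(3/4)^n$ on average.*

The factors may also be drawn from unitary 8-designs. Local gates were previously used to generate designs from random Clifford circuits [7] and from entangled states [8]. Theorem 3 assumes nothing about the measurement beyond its second moment, and it includes the maximization over input states. Our local dimension is far too large for practical use, but some restriction is necessary.

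**Proposition 2.** *For $2\le q\le7$ and every $n$, there is a state 2-design $\mathcal E$ on $(\mathbb C^q)^{\otimes n}$ such that every product state $\psi$ satisfies $\mathbb E\|U\psi_0U^\dagger\|_{\mathcal E}^2\ge1.02^n-3$, with $U$ as in Theorem 3.*

*Orbits of unitary designs*—We now return to the hypothesis of Ref. [1] and ask what each design order guarantees.

**Theorem 4.** *Let $\psi$ be a pure state.*

*(i) Every state 2-design $\mathcal E$ and unitary 3-design $\mathcal U$ satisfy $\mathbb E_{U\sim\mathcal U}\|U\psi_0U^\dagger\|_{\mathcal E}^2\le Cd^{1/3}$. For every sufficiently large prime $d$, some such pair gives at least $cd^{1/3}$.*

*(ii) For every sufficiently large prime $d$, there are a state 2-design $\mathcal E$ and a unitary 4-design $\mathcal U$ with $\mathbb E_{U\sim\mathcal U}\|U\psi_0U^\dagger\|_{\mathcal E}^2\ge3+c$.*

*(iii) Every state 2-design and unitary 8-design $\mathcal U$ satisfy $\mathbb E_{U\sim\mathcal U}\|R(UOU^\dagger)\|\le Cd^{-1/4}\|O\|_2^2$ for all traceless Hermitian $O$.*

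So the order 4 in Ref. [1] cannot be lowered, and at that order the constant cannot be lowered to 3. The examples hide, inside an exact $t$-design, a constant fraction of targets having overlap of order $d^{2/t-1}$ with a small cluster of measurement vectors.

*Summary and outlook*—On Haar orbits, every 2-design asymptotically attains the exact optimum among snapshot protocols. For fidelity estimation this survives local randomization in large constant local dimension. It does not survive the replacement of Haar measure by an arbitrary 4-design. We have not determined the best constant for 4-designs, which lies between $3+c$ and $2\sqrt2+1$, or whether orders 5, 6, and 7 give the 3-design value. The smallest admissible local dimension and the need for the logarithm in Eq. (3) also remain open.

## End Matter

*Appendix A: Designs containing many difficult targets*—Let $d\ge5$ be prime and $\omega=e^{2\pi i/d}$. Let $r=(r_x)_{x\in\mathbb Z_d}$ be the moduli of the entries of a Haar-random unit vector. For $t\in\{2,3,4\}$, define $\nu_t$ as the distribution of

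$$\sum_x r_x\,\omega^{c_1x+\dots+c_tx^t}|x\rangle ,$$

with independent uniform $c_j\in\mathbb Z_d$. As for the phase designs of Ref. [1], Newton's identities show that the first $t$ power sums determine a multiset of $t$ elements of $\mathbb Z_d$. Hence $\nu_t$ is a state $t$-design.

Our measurement is $\mathcal E=\nu_2$. It is invariant under the Heisenberg–Weyl group. Restricting to the event that $c_j=0$ for all $j\ge3$ gives

$$\nu_t\ge d^{\,2-t}\,\mathcal E\quad\text{as measures}. \tag{7}$$

Fix $t\in\{3,4\}$ and $K\ge1$. Let $g$ be a standard complex Gaussian vector, draw $\phi\sim\mathcal E$ independently, and set

$$z=g+b|\phi\rangle,\qquad b^2=Kd^{2/t}. \tag{8}$$

Let $\beta$ be the distribution of $z/|z|$ after reweighting by $|z|^{2t}/\mathbb E|z|^{2t}$.

**Proposition 3.** *For fixed $K$ and all sufficiently large primes $d$, there is a state $t$-design $\mu$ with $\mu\ge\beta/(CK^t)$. Moreover, $\mathbb E_{\psi\sim\beta}\|\psi_0\|_{\mathcal E}^2\ge cK^2d^{4/t-1}$. The constants $C,c$ do not depend on $K$.*

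This is proved in SM Sec. S4. By Carathéodory's theorem, all ensembles in Theorem 4 can be replaced by finite ones with the same design moments and mean shadow norm.

*Appendix B: Small local dimension (proof of Proposition 2)*—Take a 2-design containing each computational basis vector with weight $1/[d(d+1)]$. Such designs exist in every dimension [1]. If $p_{\max}$ is the largest computational-basis probability of the target, its squared shadow norm is at least

$$(d+1)(p_{\max}-1/d)^2\ge dp_{\max}^2-3p_{\max}\ge dp_{\max}^2-3 .$$

For a random product target, $p_{\max}$ factorizes over the sites. The probabilities at one site are $q$ independent exponential variables divided by their sum. The normalized vector is independent of the sum, whose second moment is $q(q+1)$. The maximum of the exponentials has mean $\sum_{k\le q}k^{-1}$ and variance $\sum_{k\le q}k^{-2}$. Thus $d\,\mathbb Ep_{\max}^2=\lambda_q^n$, where

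$$\lambda_q=\frac{\big(\sum_{k\le q}k^{-1}\big)^2+\sum_{k\le q}k^{-2}}{q+1}.$$

For $q=2,\dots,7$ these values are approximately $1.167,\ 1.181,\ 1.153,\ 1.113,\ 1.071,\ 1.029$. ∎

## Supplemental Material

### S1. Auxiliary results

Below, $\mathbb E_\phi$ is the average over a 2-design, which may be $\mathcal E$ or the Haar measure. Set $\Delta[f]=\mathbb E_{\mathcal E}f-\mathbb E_{\rm Haar}f$. Then $\Delta$ annihilates polynomials of degree at most two in the projector $\phi$. The tensor $T=\Delta[\phi^{\otimes3}]$ is supported on the symmetric subspace and has vanishing partial traces. It satisfies

$$\|T\|_2^2=\frac{\bar\Phi_3-1}{\binom{d+2}{3}}\le\frac2{d^2},\qquad R(X)=d(d+1)^2\operatorname{tr}_{23}\big[T(\mathbb 1\otimes X\otimes X)\big]. \tag{S1}$$

The second formula defines $R(X)$ for all Hermitian $X$, and shows that $R(\psi_0)=R(\psi)$.

**Lemma S1.** *(a) The norm of $\mathbb E_\phi uu^\dagger$ is at most $1/d$, $2/d^2$, and $1/d^2$ when $u$ is $|\phi\rangle$, $|\phi\rangle^{\otimes2}$, and the vectorization of $\phi_0$, respectively.*

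*(b) For vector-valued $F,u$ and matrix-valued $M,N$,*

$$|\mathbb E_\phi F\otimes u|^2\le\|\mathbb E_\phi uu^\dagger\|\,\mathbb E_\phi|F|^2,\qquad \|\mathbb E_\phi MN^\dagger\|^2\le\|\mathbb E_\phi MM^\dagger\|\,\|\mathbb E_\phi NN^\dagger\|.$$

*(c) For every state $\sigma$, $\mathbb E_\phi[\operatorname{tr}(\phi\sigma)]^2\le2/d^2$. Hence $\|\mathbb E_\phi f\phi\|\le(\sqrt2/d)(\mathbb E_\phi f^2)^{1/2}$ for real $f$.*

*(d) Flatten $T$ into a matrix with any $j$ of its six indices as row indices. The operator norm is at most $Cd^{-3/2}$ for $j=1,5$ and at most $Cd^{-2}$ for $j=2,3,4$.*

*Proof.* Parts (a) and (c) follow from $\mathbb E_\phi\phi^{\otimes2}=(\mathbb 1+\mathrm{SWAP})/[d(d+1)]$. Part (b) is the Cauchy–Schwarz inequality.

In (d), the matrix is $\Delta[uv^\dagger]$, where $u,v$ are tensor products of copies of $|\phi\rangle$ and its conjugate. If $u$ has one factor, then $\|\mathbb E_\phi uu^\dagger\|=1/d$. If it has two factors of the same type, this norm is at most $2/d^2$. In the remaining case $u$ is the vectorization of $\phi$, and it may be replaced by that of $\phi_0$ because $T$ has vanishing partial traces. The same applies to $v$. Now use (b). ∎

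We use four standard facts. Here $g,g'$ are independent standard Gaussian vectors and $p\ge2$.

- **(G1)** [12] If a seminorm $N$ satisfies $N(x)\le L|x|$, then $(\mathbb EN(g)^p)^{1/p}\le\mathbb EN(g)+CL\sqrt p$.
- **(G2)** [12] A polynomial map $f$ into a normed space satisfies $\mathbb E\|f(g)-\mathbb Ef\|^p\le(\pi/2)^p\,\mathbb E\|Df(g)[g']\|^p$.
- **(G3)** [13] For $d\times d$ matrices $Y_i$, we have $(\mathbb E\|\sum_ig_iY_i\|_p^p)^{1/p}\le C\sqrt p\,d^{1/p}\sigma$, where $\sigma^2=\max\{\|\sum_iY_i^\dagger Y_i\|,\|\sum_iY_iY_i^\dagger\|\}$.
- **(G4)** [14] A polynomial $P$ of degree at most eight satisfies $\mathbb E|P(g)|^2\le C(\mathbb E|P(g)|)^2$.

### S2. Proofs of results on Haar orbits

For a random matrix $Y$, write $N_p(Y)=(\mathbb E\|Y\|_p^p)^{1/p}$.

**Lemma S2.** *Under the assumptions of Theorem 1, for every $p\ge2$,*

$$N_p\big(R(UOU^\dagger)\big)\le Cd^{1/p}\Big(\sqrt{p/d}+p^2/d\Big). \tag{S2}$$

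The proof uses the polar-decomposition comparison of Ref. [10] and the decoupling approach to matrix chaos developed in Ref. [9].

*Proof. Step 1: passage to Gaussians.* Let $\mathcal W$ be the space of operators on $\mathbb C^d\otimes\mathbb C^d$ that are supported on the symmetric subspace and have vanishing partial traces. Let $\Pi$ project orthogonally onto $\mathcal W$. By Eq. (S1), $R(X)$ is a linear function of $\Pi(X\otimes X)$.

Under conjugation by $U\otimes U$, the space $\mathcal W$ is irreducible with highest weight $(2,0,\dots,0,-2)$. This weight occurs only once among operators on $\mathbb C^d\otimes\mathbb C^d$, so $\mathcal W$ has multiplicity one.

Let $G$ have independent standard complex Gaussian entries. In its polar decomposition $G=US$, the factor $U$ is Haar random and independent of $S$. The map $\Lambda(Z)=\mathbb E\,S^{\otimes2}ZS^{\otimes2}$ commutes with unitary conjugation. Schur's lemma therefore gives $\Pi\Lambda=\lambda\Pi$.

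Testing on $|11\rangle\langle22|\in\mathcal W$ gives $\lambda=\mathbb E\,S_{11}^2S_{22}^2$. Since $S\ge S^2/\|G\|$, the Cauchy–Schwarz inequality yields

$$\lambda\ge\mathbb E\frac{|Ge_1|^4|Ge_2|^4}{\|G\|^4}\ge\frac{d^4}{\mathbb E\|G\|^4}\ge cd^2 .$$

Now $\mathbb E[R(GOG^\dagger)\mid U]=\lambda R(UOU^\dagger)$. By Jensen's inequality, $N_p(R(UOU^\dagger))\le CN_p(F(G))$, where $F(G)=\mathcal B(G,G,G,G)$ and

$$\mathcal B(G_1,G_2,G_3,G_4)=d\,\Delta\big[\langle\phi|G_1OG_2^\dagger|\phi\rangle\langle\phi|G_3OG_4^\dagger|\phi\rangle\,\phi\big].$$

*Step 2: decoupling.* The function $F$ and its first three derivatives have mean zero. For $F$ itself, $\mathbb E\langle\phi|GOG^\dagger|\phi\rangle^2$ does not depend on $\phi$. The first and third derivatives are odd in $G$.

In the second derivative, $G$ occupies two slots of $\mathcal B$. If these are slots $1,3$ or slots $2,4$, the mean vanishes by phase invariance. Otherwise, the identity $\mathbb E\,G^\dagger\phi G=\mathbb 1$ leaves a polynomial of degree two in $\phi$, which $\Delta$ annihilates.

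Applying (G2) four times gives $N_p(F(G))\le24(\pi/2)^4N_p(\mathcal B(G_1,\dots,G_4))$, with independent $G_i$.

*Step 3: averaging over $G_1$.* Define

$$|h\rangle=OG_2^\dagger|\phi\rangle,\qquad|h'\rangle=OG_4^\dagger|\phi\rangle,\qquad\alpha=\langle\phi|G_3|h'\rangle .$$

Then $\mathcal B=d\,\Delta[\alpha\,\phi\,G_1|h\rangle\langle\phi|]$. The expression $\alpha|h\rangle\langle\phi|$ has degree two in $\phi$, so the left factor $\phi$ may be replaced by $\phi_0$. It suffices to bound, for each of the two ensembles,

$$Y=\sum_{j,k}(G_1)_{jk}Y_{jk},\qquad Y_{jk}=d\,\mathbb E_\phi\big[\alpha\,h_k\,\phi_0|j\rangle\langle\phi|\big].$$

Put $\kappa=(\mathbb E_\phi|\alpha|^4|h|^4)^{1/4}$. For a unit vector $v$, Lemma S1(a)–(c) gives

$$\sum_{j,k}|Y_{jk}v|^2=d^2\big|\mathbb E_\phi[\alpha\langle\phi|v\rangle\,h\otimes\phi_0]\big|^2\le\mathbb E_\phi\big[|\alpha|^2|h|^2|\langle\phi|v\rangle|^2\big]\le\frac{\sqrt2\,\kappa^2}{d}.$$

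For the other side, use $\langle v|\phi_0=\langle v|\phi\rangle\langle\phi|-\langle v|/d$. The same lemma gives

$$\Big(\sum_{j,k}|v^\dagger Y_{jk}|^2\Big)^{1/2}\le\Big(2\,\mathbb E_\phi\big[|\alpha|^2|h|^2|\langle v|\phi\rangle|^2\big]\Big)^{1/2}+\Big(\tfrac1d\,\mathbb E_\phi|\alpha|^2|h|^2\Big)^{1/2}\le\frac{C\kappa}{\sqrt d}.$$

Applying (G3) conditionally on $G_2,G_3,G_4$, we obtain

$$N_p(Y)\le Cd^{1/p}\sqrt{p/d}\,(\mathbb E\kappa^p)^{1/p}. \tag{S3}$$

*Step 4: moments of $\kappa$.* Write $\|f\|_{(s)}=(\mathbb E_\phi|f|^s)^{1/s}$. Hölder's inequality gives $\kappa\le\|\alpha\|_{(6)}\|h\|_{(12)}$.

If $\|B\|_2=1$, then $|B^\dagger|\phi\rangle|\le1$, and Lemma S1(c) applied to $BB^\dagger$ gives

$$\big\|B^\dagger|\phi\rangle\big\|_{(12)}\le(2/d^2)^{1/12}.$$

Consequently $\|h\|_{(12)}$ is a seminorm of $G_2$ with Lipschitz constant at most $Cd^{-1/6}$. Its mean is at most $C$, because each $h$ is a Gaussian vector with $\mathbb E|h|^2\le1$. The same holds for $h'$.

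Given $G_4$, the seminorm $\|\alpha\|_{(6)}$ of $G_3$ has mean at most $C\|h'\|_{(12)}$. By Hölder's inequality, its Lipschitz constant is at most $Cd^{-1/6}\|h'\|_{(12)}$. Three applications of (G1), together with independence, give

$$(\mathbb E\kappa^p)^{1/p}\le C(1+\sqrt p\,d^{-1/6})^3 .$$

Substitution into Eq. (S3) proves the lemma. ∎

**Proof of Theorem 1.** Equation (3) follows from Lemma S2 with $p=2+\ln d$. For Eq. (4), take $p=c\min\{\varepsilon^2d,\sqrt{\varepsilon d}\}$ with $c$ small. If $p\ge2$, Markov's inequality bounds the probability by $de^{-p}$. If $p<2$, the claimed bound exceeds one. ∎

**Proof of Proposition 1.** (i) Refine the POVM into rank-one elements $dw_i\phi_i$, with $\sum_iw_i=1$. Averaging $\hat\rho_i$ over the unitary stabilizer of $\phi_i$ gives $a_i\phi_i$ plus a multiple of the identity, where $a_i=d\operatorname{tr}(\hat\rho_i\phi_{i,0})/(d-1)$.

Unbiasedness means $X=d\sum_iw_i\operatorname{tr}(\phi_iX)\hat\rho_i$ for all $X$. Taking the trace of this identity map on the space of traceless operators gives $\sum_iw_ia_i=d+1$.

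Use the input $U\rho U^\dagger$, where $\rho$ is a top eigenstate of $A_{\rm H}(O)$. Multiplying $U$ on the left by an element of the stabilizer of $\phi_i$ does not change the probability of outcome $i$. Jensen's inequality therefore bounds the mean second moment from below by $V(O)\sum_iw_ia_i^2/(d+1)^2\ge V(O)$.

(ii) The compression of $O\otimes O$ to the symmetric subspace has squared 2-norm $(1+1/d)/2$ and partial trace $\mathbb 1/(2d)$. Removing its component along the symmetric projector gives

$$\|\Pi(O\otimes O)\|_2^2=\frac{1+1/d}{2}-\frac1{2d(d+1)}\ge\frac12 .$$

For SICs and MUBs with $d\ge4$, the frame potentials in Ref. [1] give $\|T\|_2^2\ge c/d^2$. Write $R=R(UOU^\dagger)$. Schur orthogonality and $\dim\mathcal W\le d^4$ yield

$$\mathbb E\|R\|_2^2=d^2(d+1)^4\,\frac{\|T\|_2^2\,\|\Pi(O\otimes O)\|_2^2}{\dim\mathcal W}\ge c .$$

Lemma S2 gives $\mathbb E\|R\|_4^4\le C/d$. Since $\mathbb E\|R\|_2^2\le(\mathbb E\|R\|_1)^{2/3}(\mathbb E\|R\|_4^4)^{1/3}$, we get $\mathbb E\|R\|_1\ge c\sqrt d$. The matrix $R$ is traceless, so its largest eigenvalue is at least $\|R\|_1/(2d)$. Finally, $A_{\rm H}(O)=V(O)\mathbb 1$ for this observable.

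(iii) Fix one measurement vector $\phi$ and set $x=\operatorname{tr}(\phi\psi)$. Its weight is at least $1/[d(d+1)]$, so $\|\psi_0\|_{\mathcal E}^2\ge(d+1)(x-1/d)^2$. This is at least $s$ when $x\ge2\sqrt{s/d}$. That event has probability $(1-2\sqrt{s/d})^{d-1}\ge e^{-4\sqrt{sd}}$. ∎

**Proof of Theorem 2.** By Eq. (1), $A_{\rm H}(\psi_0)$ equals $\gamma\psi$ plus a multiple of the identity, with $\gamma=2+\mathcal O(1/d)$. Write $R=R(\psi)$. Second-order perturbation theory gives

$$\|\psi_0\|_{\mathcal E}^2=V(\psi_0)+\langle\psi|R|\psi\rangle+\frac{|R|\psi\rangle|^2-\langle\psi|R|\psi\rangle^2}{\gamma}+\mathcal O(\|R\|^3).$$

The error bound holds for every $R$, since it is trivial when $\|R\|\ge1/4$.

We have $\mathbb E\langle\psi|R|\psi\rangle=0$. To compute the quadratic terms, replace $|\psi\rangle$ by $g/|g|$ and use Wick's formula. All pairings within one copy of $T$ vanish. With $(d)_k=d(d+1)\cdots(d+k-1)=\mathbb E|g|^{2k}$, this gives

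$$\mathbb E|R|\psi\rangle|^2=d^2(d+1)^4\frac{3!\,2!\,\|T\|_2^2}{(d)_5}=\frac{72(\bar\Phi_3-1)}{d^2}+\mathcal O(d^{-2}),$$

$$\mathbb E\langle\psi|R|\psi\rangle^2=d^2(d+1)^4\frac{(3!)^2\|T\|_2^2}{(d)_6}=\mathcal O(d^{-2}).$$

Lemma S2 bounds $\mathbb E\|R\|^3$ by $C(\ln d/d)^{3/2}$, which completes the proof. ∎

### S3. Proof of the result on local-unitary orbits

For a set $A$ of sites, let $d_A=q^{|A|}$, and let $\rho_A$ be the reduced state of $\phi$ on $A$. We use the following consequence of the Cauchy–Schwarz inequality. If no tensor in a network is contracted with itself, the 2-norm of the network is at most the product of the 2-norms of its tensors.

Take two kets $|\phi\rangle$ and two bras $\langle\phi|$, each with one leg per site. Contract any collection of disjoint ket–bra pairs of legs, with both legs of each pair on the same site. Declare each remaining leg to be a row or a column index. Call the resulting matrix $M(\phi)$. Then $\|M(\phi)\|_2\le1$.

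**Lemma S3.** *For every such pattern,*

$$\|\Delta[\phi\otimes M]\|_2\le2/d,\qquad\|\Delta[\phi\otimes M]\|\le2\sqrt2\,d^{-15/14}.$$

*Proof.* Since $\Delta[M]=0$, we may replace $\phi$ by $\phi_0$. The first bound then follows from Lemma S1(a),(b).

For the second bound, let $S_{ij}$ be the set of sites where ket $i$ is contracted with bra $j$. Let $A_i$ and $B_i$ be the sites where ket $i$ has a row leg and a column leg, respectively. The sets $A_i,B_i,S_{i1},S_{i2}$ partition the sites. In each of three cases, we bound the contribution of each ensemble by $\sqrt2\,d^{-15/14}$.

*Case 1: some $S=S_{ij}$ has at least $n/7$ sites.* Contracting ket $i$ with bra $j$ produces $\rho_{S^c}$. Let $M^0$ be obtained by replacing it with $\mathbb 1/d_{S^c}$. Then $\phi\otimes M^0$ has degree two in $\phi$, so $\Delta$ annihilates it. Moreover, $\|M-M^0\|\le\delta:=\|\rho_{S^c}-\mathbb 1/d_{S^c}\|_2$, and

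$$\mathbb E_\phi\delta^2=\frac{d_S+d_{S^c}}{d+1}-\frac1{d_{S^c}}\le\frac1{d_S}\le d^{-1/7}.$$

Lemma S1(b),(c) gives $\|\mathbb E_\phi\,\phi\otimes(M-M^0)\|\le\|\mathbb E_\phi\,\delta\phi\|\le\sqrt2\,d^{-15/14}$.

*Case 2: some $A_i$ has at least $n/7$ sites.* Write $M=(m\otimes\mathbb 1)M'$. Here $m$ is ket $i$ viewed as a matrix with row legs $A_i$. The matrix $M'$ is an identity tensored with the network of the other three vectors, so $\|M'\|\le1$. Thus $MM^\dagger\le\rho_{A_i}\otimes\mathbb 1$.

Taking a partial trace of $\mathbb E_\phi\phi^{\otimes2}\le(2/d^2)\mathbb 1$ gives $\|\mathbb E_\phi\,\phi\otimes\rho_{A_i}\|\le2/(d\,d_{A_i})$. By Lemma S1(b),

$$\|\mathbb E_\phi\,\phi\otimes M\|^2\le d^{-1}\|\mathbb E_\phi\,\phi\otimes MM^\dagger\|\le2d^{-15/7}.$$

*Case 3: neither case applies.* Then $B_1$ and $B_2$ each have more than $4n/7$ sites. Factoring both kets out on the right gives $M^\dagger M\le\bar\rho_{B_1}\otimes\bar\rho_{B_2}\otimes\mathbb 1$, where the bar denotes complex conjugation. Hence

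$$\|\mathbb E_\phi\,\phi\otimes M\|^2\le d^{-1}\|\mathbb E_\phi\,\rho_{B_1}\otimes\rho_{B_2}\|\le\frac{2}{d\,d_{B_1}d_{B_2}}\le2d^{-15/7}.\qquad∎$$

**Proof of Theorem 3.** Let $W_\tau$, for $\tau\in S_8^n$, permute eight copies of the system separately at each site. The Weingarten formula [15] gives

$$\mathbb E\,(U\psi U^\dagger)^{\otimes8}=\sum_\tau a_\tau W_\tau,\qquad a_\tau=\sum_{\sigma\in S_8^n}\operatorname{tr}(W_\sigma^\dagger\psi^{\otimes8})\prod_{k=1}^n\mathrm{Wg}(\sigma_k^{-1}\tau_k,q).$$

Each trace has modulus at most one, and $\sum_{\sigma\in S_8}|\mathrm{Wg}(\sigma,q)|=(q-8)!/q!$ [15]. For $q\ge64$, it follows that

$$\sum_\tau|a_\tau|\le\binom q8^{-n}\le(2\cdot8!)^nd^{-8}.$$

By Eq. (S1), $\mathbb E\operatorname{tr}[R(U\psi U^\dagger)^4]=d^4(d+1)^8\sum_\tau a_\tau Z_\tau$. Here $Z_\tau$ is a network of four copies of $T$. Their first tensor factors are joined in a ring by the trace, and their remaining legs are joined according to $\tau$.

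Perform the contractions internal to each copy, and then contract the copies in their order around the ring. The first and last copies act as a vector and a covector. Each middle copy acts as an operator with its two ring legs on opposite sides. All four have the form considered in Lemma S3, so

$$|Z_\tau|\le(2/d)^2\big(2\sqrt2\,d^{-15/14}\big)^2=32\,d^{-4-1/7}.$$

Therefore $\mathbb E\|R\|^4\le37\,(2\cdot8!)^nd^{-1/7}$. Taking fourth roots and using $2\cdot8!<17^4$ proves Eq. (6). The last assertion follows from $17\cdot2^{-128/28}<3/4$. ∎

### S4. Proofs of results on design orbits

In Lemma S4 and the proof of Proposition 3, $\mathcal E=\nu_2$.

Let $P(z)=\operatorname{tr}[p_t(zz^\dagger)^{\otimes t}]$, with $p_t$ Hermitian and supported on the symmetric subspace. Wick's formula gives, for every vector $y$,

$$\mathbb EP(g+y)=\sum_{k=0}^t\operatorname{tr}\big[p_k(yy^\dagger)^{\otimes k}\big],\qquad p_k=\binom tk^2(t-k)!\,\operatorname{tr}_{k+1,\dots,t}\,p_t. \tag{S4}$$

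The $p_k$ are also the coefficients of the Hermite (Wick) expansion of $P$, so $\mathbb EP(g)^2=\sum_k(k!)^2\|p_k\|_2^2$. Every partial trace of a $p_k$ is a constant multiple of a lower coefficient.

**Lemma S4.** *Suppose $t=4$, $P\ge0$, and $\mathbb EP(g)=1$. Then $|\operatorname{tr}(p_3T)|\le Cd^{-3/2}$.*

*Proof.* By (G4), $\|p_k\|_2\le C$ for all $k$. Set $\tilde T=d^{3/2}T$ and $X=\operatorname{tr}(p_3\tilde T)$. Let $h(g)$ be the gradient with respect to $\bar g$ of $\operatorname{tr}[\tilde T(gg^\dagger)^{\otimes3}]$. Consider the nonnegative polynomial

$$f(s)=\mathbb EP\big(g+s\,h(g)\big),\qquad s\in\mathbb R .$$

Expand $P$ in Wick monomials, Taylor-expand these in $sh$, and apply Wick's formula. The coefficient of $s^j$ is a sum of boundedly many networks, each consisting of one $p_k$ and $j$ copies of $\tilde T$. No tensor is contracted with itself: Wick ordering excludes this for $p_k$, and such contractions vanish for $\tilde T$. Each copy of $\tilde T$ has at least one leg attached to $p_k$, namely its gradient leg. In particular, $f(0)=1$ and $f'(0)=6(3!)^2X=216X$.

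Remove $p_k$ and consider the connected components that remain. Together they have at most eight open legs, and each copy of $\tilde T$ has at least one. There are three types.

1. *Two copies sharing five legs.* The component is $\operatorname{tr}_{23}\tilde T^2$. It commutes with the Heisenberg–Weyl group, so it equals $(\|\tilde T\|_2^2/d)\mathbb 1$, with coefficient at most two. Contracting it with $p_k$ gives a bounded multiple of $p_{k-1}$.

2. *A single copy.* This uses six open legs, so any other component is of the first type. The term is either part of $216Xs$ or a bounded multiple of $Xs^3$.

3. *Any other component.* We claim that its 2-norm is at most $C$. Add its copies one at a time, each adjacent to an earlier one. The first contributes $\|\tilde T\|_2\le C\sqrt d$. A later copy has between one and five legs joined to earlier copies. By Lemma S1(d), it multiplies the 2-norm by at most $C$, and by at most $C/\sqrt d$ if that number is two, three, or four.

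   It remains to arrange one step of the latter kind. If two copies share two, three, or four legs, start with them. Otherwise the component is a simple graph. It is not a tree, since a tree on $m\ge2$ copies has $4m+2\ge10$ open legs. Start along a shortest cycle; its last copy is joined to exactly two earlier ones.

Consequently, for $|s|\le1$,

$$0\le f(s)\le1+216Xs+Cs^2+C|X||s|^3 .$$

Choose $|s|$ to be a sufficiently small absolute constant, with sign opposite to that of $X$. This gives $|X|\le C$. ∎

**Proof of Proposition 3.** Let $P\ge0$ be as above, normalized by $\mathbb EP(g)=1$. Its Haar mean on unit vectors is $1/(d)_t$. Average Eq. (S4) over $y=b|\phi\rangle$ with $\phi\sim\mathcal E$.

For $k<t$, the Haar value of the $k$th term is $b^{2k}\operatorname{tr}p_k/\binom{d+k-1}{k}$. This is at most $C$, because $\operatorname{tr}p_k$ is a constant multiple of $p_0=1$ and $b^2\le d$ for large $d$. Since $\mathcal E$ is a 2-design, the only correction occurs for $k=3$ and $t=4$. It equals $b^6\operatorname{tr}(p_3T)$, which is at most $CK^3$ by Lemma S4.

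For $k=t$, nonnegativity of $P$ and Eq. (7) give

$$b^{2t}\,\mathbb E_{\mathcal E}P\le b^{2t}d^{\,t-2}/(d)_t\le K^t .$$

Thus $\mathbb EP(z)\le L:=CK^t$.

The function $y\mapsto\mathbb E|g+y|^{2t}$ is even and convex, so $\mathbb E|z|^{2t}\ge(d)_t$. By homogeneity,

$$\mathbb E_\beta P\le L\,\mathbb E_{\rm Haar}P$$

for every nonnegative polynomial $P$ of degree at most $t$ in a pure-state projector.

These polynomials lie in a finite-dimensional space of continuous functions on a compact set, and the space contains the constants. A functional that is nonnegative on its nonnegative elements is represented by a positive measure, by Hahn–Banach separation. Let $\beta'$ represent $L\,\mathbb E_{\rm Haar}-\mathbb E_\beta$. Then $\mu=(\beta+\beta')/L$ is a state $t$-design with $\mu\ge\beta/L$.

It remains to bound the shadow norm under $\beta$. Let $(c_1,c_2)$ be the phase parameters of the vector $\phi$ in Eq. (8), and set

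$$|v\rangle=d^{-1/2}\sum_x\omega^{c_1x+c_2x^2}|x\rangle .$$

By the law of large numbers, $\sum_xr_x/\sqrt d\to\sqrt\pi/2$ in probability. Consider the vectors $\phi'$ of $\mathcal E$ that have these phase parameters and satisfy $\langle v|\phi'\rangle\ge1/2$. For large $d$, their total weight is at least $1/(2d^2)$. By permutation symmetry of $r$, their mean vector is $m|v\rangle$ with $m\ge1/2$.

Keep only these vectors in $\langle v|A_{\mathcal E}(\psi_0)|v\rangle$ and apply Jensen's inequality. Whenever the bracket below is nonnegative, we obtain

$$\|\psi_0\|_{\mathcal E}^2\ge\frac d8\Big[\frac{|\langle v|\psi\rangle|^2}{4}-\frac1d\Big]^2 .$$

For $|\psi\rangle=z/|z|$, we have $\langle v|z\rangle=\langle v|g\rangle+b\sum_xr_x/\sqrt d$ and $|z|^2/d\to1$. Hence $|\langle v|\psi\rangle|^2\ge b^2/(2d)$ with probability tending to one. The weight $|z|^{2t}/\mathbb E|z|^{2t}$ tends to one in $L^1$, so the same holds under $\beta$. On this event, $\|\psi_0\|_{\mathcal E}^2\ge cb^4/d=cK^2d^{4/t-1}$. ∎

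**Proof of Theorem 4.** We first lift a state $t$-design $\mu$ to a unitary design. Draw $\chi\sim\mu$, choose $U_\chi$ with $U_\chi\psi U_\chi^\dagger=\chi$, and set $U=U_\chi W$, where $W$ is Haar random in the stabilizer of $\psi$.

By Schur–Weyl duality, the twirl of any operator by $W^{\otimes t}$ is a combination of permutations multiplied by tensor products of $\psi$ and $\mathbb 1-\psi$. Conjugating by $U_\chi^{\otimes t}$ gives a polynomial of degree at most $t$ in $\chi$. Its average is the same for $\mu$ as for the Haar measure. Therefore $U$ is a unitary $t$-design, and $U\psi U^\dagger\sim\mu$.

(i) The lower bound is Proposition 3 with $t=3$ and $K=1$. For the upper bound, let $\chi=U\psi U^\dagger$ and let $v$ be any unit vector. Put $x=\operatorname{tr}(\phi\chi)$ and $y=|\langle\phi|v\rangle|^2$. Since $\mathbb E_\phi y^3\le2/d^2$, Hölder's inequality gives

$$\langle v|A_{\mathcal E}(\chi_0)|v\rangle\le d(d+1)^2\big[\mathbb E_\phi x^2y+d^{-3}\big]\le Cd^{7/3}(\mathbb E_\phi x^3)^{2/3}+C .$$

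Maximize over $v$ and average over $U$. The 3-design property gives $\mathbb E_U\mathbb E_\phi x^3=6/(d)_3$, so Jensen's inequality yields $Cd^{1/3}$.

(ii) Use Proposition 3 with $t=4$. Define

$$a(\chi)=\langle\chi|A_{\mathcal E}(\chi_0)|\chi\rangle=V(\psi_0)+d(d+1)^2\operatorname{tr}(T\chi^{\otimes3}).$$

Then $a(\chi)\le\|\chi_0\|_{\mathcal E}^2$, and $\mathbb E_\mu a=V(\psi_0)$.

The polynomial $H(z)=\operatorname{tr}[T(zz^\dagger)^{\otimes3}]$ is harmonic of bidegree $(3,3)$. Hence $\mathbb E\,|g+y|^2H(g+y)=(|y|^2+d+6)H(y)$. Since $\mathbb E_{\mathcal E}H=\|T\|_2^2$, it follows that

$$\mathbb E_\beta\operatorname{tr}(T\chi^{\otimes3})=\frac{(b^2+d+6)\,b^6\,\|T\|_2^2}{\mathbb E|z|^8}=\mathcal O(K^3d^{-7/2}).$$

Thus $\mathbb E_\beta a=3+o(1)$ for fixed $K$. Apply $\mu\ge\beta/(CK^4)$ to the nonnegative function $\|\chi_0\|_{\mathcal E}^2-a(\chi)$:

$$\mathbb E_\mu\|\chi_0\|_{\mathcal E}^2\ge V(\psi_0)+\frac{cK^2-3-o(1)}{CK^4}.$$

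Fix $K$ so that $cK^2\ge4$. Since $V(\psi_0)\to3$, the assertion follows.

(iii) The quantity $\operatorname{tr}[R(UOU^\dagger)^4]$ has degree eight in $UOU^\dagger$. Its mean over $\mathcal U$ therefore equals its Haar mean, which is at most $C\|O\|_2^8/d$ by Lemma S2. Taking fourth roots completes the proof. ∎
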